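\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb,cite}
\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\fin}{\hfill$\square$\medskip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Chebyshev inequalities for bell-shaped distributions]{Chebyshev inequalities for bell-shaped distributions: optimal one-sided bounds and the 68\% rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the optimal one-sided Chebyshev inequality, at every positive threshold, for densities whose $k$-th derivative changes sign at most $k$ times. We do the same for bell-shaped densities, meaning those with this property for every $k$. No symmetry is assumed, and the mode is unknown. At one standard deviation the normal distribution is extremal. Hence every bell-shaped distribution with finite variance has at least $68.26\%$ of its mass within one standard deviation of its mean. These bounds come from a theorem of Chebyshev--Markov type. It gives the form of extremal distributions for any even number of moments, with or without a known supremum of the density or of its $k$-th derivative. We also obtain bounds for integer-valued distributions.
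\end{abstract}
\maketitle

\section{Introduction}
Let $X$ be a random variable with mean $\mu$ and variance $0<\sigma^2<\infty$. For $\epsilon>0$, the inequalities of Chebyshev and Cantelli state that
\begin{equation}
\Pr(|X-\mu|\geq\epsilon\sigma)\leq\frac1{\epsilon^2},\qquad
\Pr(X-\mu\geq\epsilon\sigma)\leq\frac1{1+\epsilon^2}.
\end{equation}
Their extremal distributions are discrete, and many authors have asked how much is gained from regularity of the probability density function (PDF) $f$; see \cite{Savage}. Nishiyama \cite{Nishiyama} used the supremum of $f$ on the tails, and tested the resulting bound against the normal distribution.

Statistics textbooks offer a stronger statement as an ``empirical rule'': a bell-shaped distribution has about $68\%$ of its mass within $\sigma$ of $\mu$. In analysis the term has a precise meaning. A smooth PDF is \emph{bell-shaped} if $f^{(k)}$ changes sign exactly $k$ times for every $k$ \cite{Kwasnicki,KS}. The condition for $k=1$ is unimodality, and the condition for $k=2$ says that $f$ is convex, then concave, then convex.

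Mallows \cite{Mallows56} posed the Chebyshev problem under this condition for one value of $k$, with $2m$ known moments and a bound $|f^{(k)}|\leq\lambda$. He proposed to obtain the optimal bounds from distributions for which $f^{(k)}$ takes only the values $0$ and $\pm\lambda$, and treated cases of low order; see also \cite{Mallows63}. The case $k=0$ is the classical theory of Chebyshev and Markov \cite{KN}. For $k=1$, $\lambda=\infty$ and two moments, the answers are the Vysochanskii--Petunin inequalities \cite{VP,MS}. If the points where the sign changes are prescribed, the class of distributions is convex, and extreme points or duality can be used \cite{Winkler,Popescu}. Without this information the class is not convex. Optimal bounds for log-concave densities, a different non-convex class, were found recently in \cite{Pinelis,GZ}.

In another direction, Sun, Hu and Sun verified the $68\%$ bound one family at a time. They treated the gamma distribution \cite{SHS1} and several other infinitely divisible families \cite{SHS2}. For the $F$-distribution they conjectured the bound, and proved it for at most four numerator degrees of freedom \cite{SHS3}.

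In this paper, we first show that extremal distributions of the form proposed by Mallows suffice for all $k$ and $m$ (Theorem \ref{thm:canonical}). For two moments we then compute the optimal one-sided bound for every $k$ (Theorem \ref{thm:order}) and for bell-shaped distributions (Theorem \ref{thm:bell}). We know of no earlier proof of these results beyond low orders. In particular, every bell-shaped $X$ with finite variance satisfies
\begin{align}
\Pr(X-\mu\geq\sigma)&\leq\Phi(-1)=0.1586\ldots,\\
\Pr(|X-\mu|<\sigma)&\geq 1-2\Phi(-1)=0.6826\ldots,\\
\Pr(X-\mu\geq\epsilon\sigma)&\leq\frac{2e^{-2}}{1+\epsilon^2}\qquad(\epsilon\geq\sqrt3),
\end{align}
where $\Phi$ is the standard normal distribution function. All three bounds are optimal.

The entropy argument of \cite{Nishiyama} uses the inequality $\sigma\|f\|_\infty\geq(2\pi e)^{-1/2}$. We show that the optimal constant for bell-shaped densities is $(2\pi)^{-1/2}$. Finally, we apply the tail bounds to specific continuous and discrete distributions, including all $F$-distributions with finite variance.

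\section{Main Results}
\noindent\textbf{Notation.}
\begin{itemize}
\item $\varphi_\eta$: the normal PDF with mean $0$ and variance $\eta^2$.
\item $\nu^{(k)}$: the $k$-th derivative of a measure $\nu$ as a generalized function. If $\nu$ has PDF $f$, this is $f^{(k)}$.
\item A real generalized function $u$ has \emph{at most $d$ sign changes} if $Pu\geq0$ for some nonzero real polynomial $P$ of degree at most $d$ with only real roots. For continuous functions and step functions this is the usual notion. It passes to limits, because we can normalize the coefficients of $P$ and take a convergent subsequence.
\item $\B_k$: the probability measures $\nu$ on $\R$ such that $\nu^{(k)}$ has at most $k$ sign changes. Thus $\B_0$ contains all probability measures.
\item $\B_k(\lambda)$: those $\nu\in\B_k$ for which $\nu^{(k)}$ is a function with $|\nu^{(k)}|\leq\lambda$. We put $\B_k(\infty)\eqdef\B_k$.
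\item $\B_\infty\eqdef\bigcap_k\B_k$: the \emph{bell-shaped distributions}. This class contains the smooth bell-shaped PDFs and their weak limits.
\item $S(\beta,T)\eqdef TW_0+\beta_1W_1+\dots+\beta_kW_k$. Here $\beta\in\R^k$, the vector $(W_0,\dots,W_k)$ is uniform on the simplex $\{W_i\geq0,\ \sum W_i=1\}$, and $T$ is a random variable independent of this vector.
\end{itemize}
Zeros of functions are real and are counted with multiplicity.

\subsection{Extremal distributions for $2m$ moments}
We begin with Laguerre's classical rule of signs (see \cite{Karlin}), in the form that we need.

\begin{prop}(rule of signs)\label{prop:signs}\\
Let $u$ be a tempered generalized function, and let $P$ be a real polynomial of degree $d$ with only real roots. If $Pu$ is a nonzero nonnegative measure, then $u*\varphi_\eta$ has at most $d$ zeros.
\end{prop}
\pf
Put $v(x)\eqdef e^{x^2/2\eta^2}(u*\varphi_\eta)(x)=\langle u(t),e^{xt/\eta^2}\varphi_\eta(t)\rangle$. Then
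\[
P\Bigl(\eta^2\frac{\mathrm d}{\mathrm dx}\Bigr)v=\langle Pu,e^{xt/\eta^2}\varphi_\eta(t)\rangle>0 .
\]
By Rolle's theorem, each factor $\eta^2\frac{\mathrm d}{\mathrm dx}-\beta$ with $\beta$ real lowers the number of zeros by at most one.
\fin

The next lemma is Khinchin's theorem when $k=1$. Representations of this kind for higher $k$ go back to \cite{MR,CS}.

\begin{lemma}(representation)\label{lem:rep}\\
The law of $S(\beta,T)$ belongs to $\B_k$. Conversely, let $\nu$ be a finite signed measure of total mass one. Suppose that $(-1)^kP\nu^{(k)}\geq0$, where $P\neq0$ has degree at most $k$ and only real roots. Then:
\begin{itemize}
\item $P$ is a positive multiple of a polynomial $Q(x)=\prod_{i=1}^k(x-\beta_i)$;
\item $\rho\eqdef(-1)^kQ\nu^{(k)}/k!$ is a probability measure;
\item $\nu$ is the law of $S(\beta,T)$, where $T$ has law $\rho$.
\end{itemize}
\end{lemma}
\pf
By the Hermite--Genocchi formula, $E[u^{(k)}(S(\beta,t))]/k!$ is the divided difference of $u$ at $\beta_1,\dots,\beta_k,t$. For $u=Qv$ this equals $v(t)$. Hence, if $T$ has law $\rho$, the law $\tilde\nu$ of $S(\beta,T)$ satisfies $(-1)^kQ\tilde\nu^{(k)}=k!\rho$. This proves the first assertion.

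Let $\chi$ be a smooth cutoff function equal to $1$ near $0$. For any polynomial $P$ of degree at most $k$, bounded convergence gives
\begin{equation}\label{eq:mass}
\bigl\langle(-1)^kP\nu^{(k)},\chi(\cdot/R)\bigr\rangle=\int\bigl(P\chi(\cdot/R)\bigr)^{(k)}\dd\nu\longrightarrow P^{(k)}\qquad(R\to\infty).
\end{equation}
So the nonnegative measure $(-1)^kP\nu^{(k)}$ has mass $P^{(k)}$. If $\deg P<k$, it vanishes. Then $x^{k-\deg P}P\nu^{(k)}=0$ as well, which contradicts (\ref{eq:mass}). This proves the claims about $P$ and $\rho$.

The measure $\omega=\nu-\tilde\nu$ satisfies $Q\omega^{(k)}=0$. Near $\pm\infty$ it is both a polynomial and a finite measure, so it has compact support. Therefore $\omega^{(k)}$ annihilates polynomials of degree less than $k$, as well as smooth multiples of $Q$. Every smooth function is a sum of two such functions. Hence $\omega^{(k)}=0$ and $\omega=0$.
\fin

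We record some consequences. The classes $\B_k$ are closed under weak limits and affine maps. If $\nu\in\B_k$, then $(\nu*\varphi_\eta)^{(k)}$ has at most $k$ zeros by Proposition \ref{prop:signs}, so $\nu*\varphi_\eta\in\B_k$. All derivatives of $\nu*\varphi_\eta$ vanish at $\pm\infty$, so Rolle's theorem and $\eta\to0$ give $\B_{k+1}\subset\B_k$. The second moments of the $W_i$ give
\begin{equation}\label{eq:second}
(k+1)(k+2)E[S(\beta,T)^2]=\sum_i\beta_i^2+E[T^2]+E\Bigl[\Bigl(T+\sum_i\beta_i\Bigr)^2\Bigr].
\end{equation}

For $\lambda<\infty$ and $\nu\in\B_k(\lambda)$, put $g_\nu\eqdef(-1)^k\nu^{(k)}/k!$. If $\nu$ has compact support, then
\begin{equation}\label{eq:parts}
\int u^{(k)}\dd\nu=k!\int ug_\nu\dd x
\end{equation}
for all smooth $u$. If $\nu$ only has a finite moment of order $2m$, then so does $T$. In that case $(1+|x|)^{k+2m}g_\nu$ is integrable, and a cutoff gives (\ref{eq:parts}) for polynomials of degree at most $k+2m$.

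Conversely, let $g$ be bounded and compactly supported, with at most $k$ sign changes, and suppose that
\begin{equation}\label{eq:normal}
\int x^jg\dd x=0\quad(0\leq j<k),\qquad\int x^kg\dd x=1 .
\end{equation}
Integrating $k$ times and using Lemma \ref{lem:rep}, we see that $g=g_\nu$ for a compactly supported $\nu\in\B_k$. The lemma also shows that $g$ cannot have fewer than $k$ sign changes.

\begin{lemma}(approximation)\label{lem:approx}\\
Let $0<\lambda\leq\infty$, and let $\alpha\in\B_k(\lambda)$ have a finite moment of order $2m$. Then there are finite numbers $\lambda_j\to\lambda$ and compactly supported $\alpha_j\in\B_k(\lambda_j)$ such that $\alpha_j\to\alpha$ weakly, with convergence of the moments up to order $2m$.
\end{lemma}
\pf
Suppose that $\lambda<\infty$. Choose a bounded set $F$ of positive measure on which $|g_\alpha|$ is bounded away from zero. Put $g_j\eqdef g_\alpha1_{[-j,j]}+p_j1_F$. Here $p_j$ is the polynomial of degree at most $k+2m$ for which $g_j$ and $g_\alpha$ have the same moments up to order $k+2m$. It exists and tends to $0$, because the Gram matrix of the monomials on $F$ is invertible.

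Let $Q$ be as in Lemma \ref{lem:rep} for $\alpha$. For large $j$ we have $Qg_j\geq0$, so $g_j=g_{\alpha_j}$ with $\alpha_j\in\B_k(\lambda+o(1))$. Since $Qg_j\to Qg_\alpha$ in $L^1$, Lemma \ref{lem:rep} gives $\alpha_j\to\alpha$.

For $\lambda=\infty$, apply this to $\alpha*\varphi_\eta$, take a diagonal sequence as $\eta\to0$, and enlarge $\lambda_j$ if necessary.
\fin

The following lemma deals with the lack of convexity. Its starting point is the variational argument of Markov's problem \cite{KN}. The additional observation is that each free sign change uses up one zero of the dual function. This cancels the $k$ zeros gained by integrating $k$ times.

\begin{lemma}\label{lem:bang}
Let $\lambda<\infty$, and let $\alpha\in\B_k(\lambda)$ be supported in $[-R,R]$. Let $h_0,\dots,h_d$ be real analytic functions on $\R$. Suppose that $h_0+\sum_{i\geq1}b_ih_i-p$ has at most $Z$ zeros for all real $b_i$ and all real polynomials $p$ of degree at most $2m$. Then there is $\nu\in\B_k(\lambda)$, supported in $[-R,R]$, such that:
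\begin{itemize}
\item $\nu$ and $\alpha$ have the same moments up to order $2m$;
\item $\int h_0\dd\nu\geq\int h_0\dd\alpha$, and $\int h_i\dd\nu=\int h_i\dd\alpha$ for $i\geq1$;
\item $|\nu^{(k)}|=\lambda1_A$, where $1_A$ is a step function with at most $Z$ jumps in $(-R,R)$.
\end{itemize}
\end{lemma}
\pf
Put $\Lambda=\lambda/k!$, and choose $K_i$ with $K_i^{(k)}=k!h_i$. Let $\psi_l$ run through $1,x,\dots,x^{k+2m},K_1,\dots,K_d$. Let $\mathcal G$ be the set of functions $g$ supported in $[-R,R]$ that satisfy $|g|\leq\Lambda$ and have at most $k$ sign changes. This set is weak-$*$ compact. For $L>0$, let $g_L$ maximize
\begin{equation}\label{eq:penalty}
\int K_0g-L\sum_l\Bigl(\int\psi_l(g-g_\alpha)\Bigr)^2
\end{equation}
over $\mathcal G$, and put
\[
r\eqdef K_0-2L\sum_l\Bigl(\int\psi_l(g_L-g_\alpha)\Bigr)\psi_l .
\]
Expanding the squares, we find a constant $C$, depending on $L$, such that
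\begin{equation}\label{eq:first}
\int r(g-g_L)\leq C\|g-g_L\|_1^2\qquad(g\in\mathcal G).
\end{equation}
By assumption $r^{(k)}$ has at most $Z$ zeros, so $r$ has at most $Z+k$ zeros.

Choose $P$ as in the definition of sign changes, with $Pg_L\geq0$. The set $\{g\in\mathcal G: Pg\geq0\}$ is convex, so (\ref{eq:first}) shows that $g_L$ maximizes $\int rg$ over it. Hence $g_L=\Lambda\sgn r$ on $\{Pr>0\}\cap[-R,R]$, and $g_L=0$ elsewhere. In particular, $g_L$ is a step function.

Every jump $z\in(-R,R)$ of $g_L$ is a zero of $r$. Indeed, if $r(z)\neq0$, then $g_L$ equals $\Lambda\sgn r(z)$ on one side of $z$ and $0$ on the other. Prolong the nonzero piece by a small length $\delta$. This creates no new sign change, and it increases $\int rg$ by at least a positive constant times $\delta$. This contradicts (\ref{eq:first}).

Compare the value of (\ref{eq:penalty}) at $g_L$ with its value at $g_\alpha$. We get $\int K_0g_L\geq\int K_0g_\alpha$, and $\int\psi_l(g_L-g_\alpha)\to0$ as $L\to\infty$. Take a weak-$*$ convergent subsequence. Its limit satisfies (\ref{eq:normal}), so it equals $g_\nu$ for some $\nu\in\B_k(\lambda)$ supported in $[-R,R]$. By (\ref{eq:parts}), $\nu$ has the first two properties. Since $g_\nu$ cannot have fewer than $k$ sign changes, $g_L$ has exactly $k$ for large $L$ in the subsequence.

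For such $L$, let $J$ be the number of jumps of $|g_L|$ in $(-R,R)$. They give $J$ zeros of $r$. Each sign change of $g_L$ gives one more zero, for one of two reasons.
\begin{itemize}
\item If $g_L$ jumps from $\pm\Lambda$ to $\mp\Lambda$, that point is a zero of $r$ and is not a jump of $|g_L|$.
\item Otherwise the sign changes across a maximal interval $[z_1,z_2]$ on which $g_L=0$. Then $r$ has opposite signs just outside its two ends. So $r$ has an odd number of zeros in $[z_1,z_2]$, hence at least three, of which we have counted only two.
\end{itemize}
Thus $J+k\leq Z+k$. Passing to a further subsequence along which the jump points converge, we obtain the third property.
\fin

For $\lambda<\infty$, we call $\nu\in\B_k(\lambda)$ \emph{$N$-canonical} if $|\nu^{(k)}|=\lambda$ on a union of at most $N$ bounded intervals and $\nu^{(k)}=0$ elsewhere. For $\lambda=\infty$, we call $\nu$ $N$-canonical if it is the law of some $S(\beta,T)$ in which all the $\beta_i$ and all values of $T$ lie in one set of at most $N$ points. These families have finitely many parameters.

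\begin{theorem}(Chebyshev--Markov theorem of order $k$)\label{thm:canonical}\\
Let $k\geq0$, $m\geq1$, $0<\lambda\leq\infty$ and $x_0\in\R$. Let $\alpha\in\B_k(\lambda)$ have a finite moment of order $2m$. Let $\mathcal M$ be the set of $\nu\in\B_k(\lambda)$ such that
\[
\int x^j\dd\nu=\int x^j\dd\alpha\quad(1\leq j<2m),\qquad\int x^{2m}\dd\nu\leq\int x^{2m}\dd\alpha .
\]
\begin{itemize}
\item[(a)] There is an $(m+1)$-canonical $\nu\in\mathcal M$ with $\nu[x_0,\infty)\geq\alpha[x_0,\infty)$.
\end{itemize}
Suppose in addition that $k\geq1$ and that $\alpha$ has a PDF bounded by $M$.
\begin{itemize}
\item[(b)] There is an $(m+2)$-canonical $\nu\in\mathcal M$ with $\nu[x_0,\infty)\geq\alpha[x_0,\infty)$ and with PDF bounded by $M$.
\item[(c)] There is an $(m+1)$-canonical $\nu\in\mathcal M$ with PDF bounded by $M$.
\end{itemize}
\end{theorem}
The number of intervals or points does not depend on $k$. As in the classical theory, the inequality for the last moment allows for mass escaping to infinity.\medskip

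\pf
Take $\alpha_j$ and $\lambda_j$ from Lemma \ref{lem:approx}, and choose $R_j\to\infty$ so that $\alpha_j$ is supported in $[-R_j,R_j]$. Let $\eta=\eta_j$ tend to $0$ so slowly that
\[
\alpha_j[x_0-\eta,\infty)\geq\alpha[x_0,\infty)-o(1)
\]
and, in cases (b) and (c), $\|\alpha_j*\varphi_\eta\|_\infty\leq M+o(1)$. Put $y=x_0-\eta-\sqrt\eta$, and let $z$ be a maximum point of $\alpha_j*\varphi_\eta$. Define
\[
H\eqdef1_{[y,\infty)}*\varphi_\eta,\qquad G\eqdef\varphi_\eta(\cdot-z).
\]
We apply Lemma \ref{lem:bang} to $\alpha_j$ with $Z=2N$ and the following data.
\begin{center}
\begin{tabular}{c|c|c|c}
case & $h_0$ & $h_1,\dots,h_d$ & $N$\\\hline
(a) & $H$ & none & $m+1$\\
(b) & $H$ & $G,\ G'$ & $m+2$\\
(c) & $-G$ & $G'$ & $m+1$
\end{tabular}
\end{center}

We first check the number of zeros. Write $p=\tilde p*\varphi_\eta$, where $\tilde p$ is a polynomial of degree at most $2m$. The function $1_{[y,\infty)}-\tilde p$ is nonzero and has at most $2m+2$ sign changes. This is clear if $\tilde p$ is constant. Otherwise, suppose that $\tilde p$ has $n_1$ zeros to the left of $y$ and that $\tilde p-1$ has $n_2$ zeros to the right. Rolle's theorem gives $(n_1-1)+(n_2-1)\leq2m-1$, and the jump at $y$ adds at most one sign change. Proposition \ref{prop:signs} now gives the count in case (a).

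The functions $G$ and $G'$ are the convolutions of $\delta_z$ and $\delta_z'$ with $\varphi_\eta$. Multiplication by $(x-z)^2$ annihilates $\delta_z$ and $\delta_z'$. Including this factor in the polynomial of Proposition \ref{prop:signs} gives at most $2m+4$ zeros in case (b). In case (c) it gives at most $2m+2$ zeros if $\tilde p\neq0$. If $\tilde p=0$, the function $-G+b_1G'$ has at most one zero.

Let $\nu_j$ be given by Lemma \ref{lem:bang}, with $|\nu_j^{(k)}|=\lambda_j1_{A_j}$. The moments of order $2m$ are bounded, so a subsequence converges weakly to some $\nu\in\mathcal M$. In cases (a) and (b),
\[
\Phi(\eta^{-1/2})\,\alpha_j[x_0-\eta,\infty)\leq\int H\dd\alpha_j\leq\int H\dd\nu_j\leq\nu_j[y-\sqrt\eta,\infty)+\Phi(-\eta^{-1/2}).
\]
In the limit we get $\alpha[x_0,\infty)\leq\nu[x_0,\infty)$.

In cases (b) and (c), $z$ is a critical point of $\nu_j*\varphi_\eta$, and the value there is at most $M+o(1)$. Since $\nu_j\in\B_1$, there is only one critical point. So $\nu_j*\varphi_\eta\leq M+o(1)$ everywhere, and $\nu$ has a PDF bounded by $M$.

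It remains to show that $\nu$ is $N$-canonical. If $\lambda<\infty$, we may assume that the jump points of $\nu_j^{(k)}$ converge in $[-\infty,\infty]$. Then $|\nu^{(k)}|=\lambda1_A$, where $1_A$ has at most $2N$ jumps. Since $g_\nu$ is integrable, $A$ is a union of at most $N$ bounded intervals.

Now let $\lambda=\infty$. Represent $\nu_j$ as the law of $S(\beta^j,T_j)$ by Lemma \ref{lem:rep}, choosing the roots $\beta^j_i$ of $Q_j$ in the closure of $A_j$. The variable $T_j$ also takes its values in $A_j$. By (\ref{eq:second}), we may assume that $\beta^j$ converges and that $T_j$ converges in law.

We have $\lambda_j\int_{A_j}|Q_j|=k!$, and $|Q_j|\geq\delta^k$ at distance at least $\delta$ from its roots. Hence the Lebesgue measure of $A_j$ tends to $0$. The components of $A_j$ that touch $\pm R_j$ therefore leave every compact set. There are at most $N$ other components. Along a subsequence, each of them shrinks to a point or leaves every compact set. The limits of the $\beta^j_i$ and of $T_j$ lie in this set of at most $N$ points.
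\fin

\subsection{Optimal one-sided Chebyshev inequality of order $k$}
For $\epsilon>0$, put
\[
\kappa\eqdef\frac{\epsilon^2-1}{\epsilon^2+1}\in(-1,1).
\]
For $1\leq n\leq k+1$, put
\[
c_n\eqdef\frac n{k+2},\quad w_n\eqdef\sqrt{\frac{c_n(1-c_n)}{k+1}},\quad x_n\eqdef c_n+w_n,\quad q_n\eqdef c_n+(k+1)w_n\kappa .
\]
The function $c+\sqrt{c(1-c)/(k+1)}$ is concave and has positive derivative at $c_{k+1}$. Therefore $x_1<\dots<x_{k+1}=1$. We also have $c_n\geq w_n$, $q_1<1$ and $q_{k+1}>0$. We write $\Bin(k,x)$ for a binomial random variable.

\begin{theorem}(one-sided inequality of order $k$)\label{thm:order}\\
Let $k\geq0$, and let $X$ have a law in $\B_k$ with mean $\mu$ and variance $0<\sigma^2<\infty$. For every $\epsilon>0$ we have $\Pr(X-\mu\geq\epsilon\sigma)\leq U_k(\epsilon)$, where
\begin{equation}\label{eq:Uk}
U_k(\epsilon)\eqdef\max_{n:\ 0\leq q_n\leq1}\Bigl\{\Pr\bigl(\Bin(k,x_n)\leq n-1\bigr)-q_n\Pr\bigl(\Bin(k,x_n)=n-1\bigr)\Bigr\}.
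\end{equation}
The bound is attained for every $k$ and $\epsilon$.
\end{theorem}
\pf
We use Theorem \ref{thm:canonical}(a) with $m=1$ and $\lambda=\infty$. A smaller variance only lowers the threshold $\mu+\epsilon\sigma$. So it suffices to maximize over nondegenerate $2$-canonical laws, and we may take their two points to be $0$ and $1$.

Suppose that $n-1$ of the $\beta_i$ equal $1$ and that $\Pr(T=0)=q$. Denote $S(\beta,T)$ by $Y_{n,q}$. A sum of $j$ of the $W_i$ has the law of the $j$-th smallest value $V_{(j)}$ among $k$ independent uniform variables on $[0,1]$, where $V_{(0)}=0$ and $V_{(k+1)}=1$. Thus $Y_{n,q}$ is the mixture of $V_{(n-1)}$ and $V_{(n)}$ with weights $q$ and $1-q$. It is degenerate only for $(n,q)=(1,1)$ and $(k+1,0)$, which we exclude. For $0<x\leq1$,
\begin{equation}\label{eq:tail}
\Pr(Y_{n,q}\geq x)=\Pr(\Bin(k,x)\leq n-1)-q\,b(x),
\end{equation}
where $b(x)\eqdef\Pr(\Bin(k,x)=n-1)$. On $(0,1)$ the density of $Y_{n,q}$ is
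\[
\frac{b(x)\ell(x)}{x(1-x)},\qquad\ell(x)\eqdef(1-q)(k+1-n)x+q(n-1)(1-x).
\]

Fix $n$, and write $c=c_n$, $w=w_n$ and $a=(q-c)/(k+1)$. From
\[
E[V_{(j)}]=\frac j{k+1},\qquad E[V_{(j)}^2]=\frac{j(j+1)}{(k+1)(k+2)},
\]
we obtain $E[Y_{n,q}]=c-a$ and $E[(Y_{n,q}-c)^2]=w^2$. So the standard deviation is $s=\sqrt{w^2-a^2}$. We have to maximize
\[
\tau(q)\eqdef\Pr(Y_{n,q}\geq x(q)),\qquad x(q)\eqdef c-a+\epsilon s .
\]
We always have $x(q)>c-w\geq0$. Comparing $\epsilon^2s^2$ with $(w+a)^2$ gives
\begin{equation}\label{eq:side}
\sgn(x(q)-x_n)=\sgn(q_n-q).
\end{equation}

We use the following identity between quadratic polynomials in $x$:
\begin{equation}\label{eq:identity}
\ell(x)\bigl(w^2+a(x-c)\bigr)-(k+1)s^2x(1-x)=q(1-q)\bigl((x-c)^2-w^2\bigr).
\end{equation}
At $x=0$ both sides equal $q(1-q)c(n-1)/(k+1)$. At $x=1$ both equal $q(1-q)(1-c)(k+1-n)/(k+1)$. The coefficient of $x^2$ on the left is $(q-c)(1-c-q)+c(1-c)=q(1-q)$. This proves (\ref{eq:identity}).

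Since $x'(q)=-(w^2+a(x-c))/((k+1)s^2)$ at $x=x(q)$, it follows that
\begin{equation}
\tau'(q)=\frac{b(x)\,q(1-q)\bigl((x-c)^2-w^2\bigr)}{(k+1)s^2x(1-x)}\qquad\text{whenever }x=x(q)<1 .
\end{equation}
If $n\leq k$, then $\tau$ is continuous and vanishes where $x(q)\geq1$. If $n=k+1$, then $\tau$ vanishes for $q<q_n$ and is continuous for $q\geq q_n$. In both cases, (\ref{eq:side}) shows that $\tau$ is nondecreasing up to $q_n$ and nonincreasing after it. Hence $\tau$ is largest at the point of $[0,1]$ nearest to $q_n$. If $0\leq q_n\leq1$, then $x(q_n)=x_n$, and the maximum is the expression in (\ref{eq:Uk}).

The other indices can be discarded. If $q_n>1$, the best law in the $n$-th family is that of $Y_{n,1}$, which is also the law of $Y_{n-1,0}$. Its threshold exceeds $x_n>x_{n-1}$, so $q_{n-1}>0$ by (\ref{eq:side}). We may therefore lower $n$ without loss until $0<q_n\leq1$. This happens at the latest for $n=1$. Similarly, $q_n<0$ implies $q_{n+1}<1$, and we may raise $n$ until $0\leq q_n<1$.

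All the laws $Y_{n,q}$ belong to $\B_k$ by Lemma \ref{lem:rep}, so the bound is attained.
\fin

With $u=1/(1+\epsilon^2)$, the first three bounds are
\[
U_0=u,\qquad U_1=\max\Bigl\{\frac{4u}9,\frac{4u-1}3\Bigr\},\qquad
U_2=\max\Bigl\{\frac{3u}8,\ \frac12-\frac{1-u}{\sqrt3},\ \frac{3u-1}2\Bigr\}.
\]
Here $U_0$ is Cantelli's bound and $U_1$ is the one-sided Vysochanskii--Petunin bound.

\subsection{Chebyshev inequalities for bell-shaped distributions}
For $n\geq1$, let $\Gamma_n$ have the gamma PDF $\pi_n(x)=x^{n-1}e^{-x}/(n-1)!$ on $[0,\infty)$, and put $\Gamma_0=0$. Let $\Gamma_{n,q}$ be the mixture of $\Gamma_{n-1}$ and $\Gamma_n$ with weights $q$ and $1-q$. It has mean $n-q$ and variance $n-q^2$, and
\begin{equation}\label{eq:erlang}
\Pr(\Gamma_{n,q}\leq x)=\Pr(\Gamma_n\leq x)+q\pi_n(x)\qquad(x\geq0).
\end{equation}
It is the limit in law of $kY_{n,q}$ as $k\to\infty$. The classes $\B_k$ are closed and decreasing, so $\Gamma_{n,q}$ is bell-shaped. Gamma laws also occur as extremals in the related problem for Gaussian quadratic forms with a given mean \cite{SB}.

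\begin{lemma}\label{lem:gamma}
The sequence $\Pr(\Gamma_n\leq n-\sqrt n)$ increases to $\Phi(-1)$.
\end{lemma}
\pf
For $n\geq2$ and $0\leq q\leq1$, put $s=\sqrt{n-q^2}$, $x=n-q-s$ and $F(q)=\Pr(\Gamma_{n,q}\leq x)$. For $0<q<1$ we have $x>0$, and (\ref{eq:erlang}) gives
\[
F'(q)=\pi_n(x)\Bigl[1+\Bigl(1+\frac{q(q+s-1)}x\Bigr)\frac{q-s}s\Bigr]=-\frac{2q^2(1-q)}{xs}\,\pi_n(x)<0 .
\]
Here $F(0)$ is the $n$-th term of the sequence and $F(1)$ is the preceding term. The limit follows from the central limit theorem.
\fin

Define $U(1)\eqdef\Phi(-1)$. For $\epsilon\neq1$, define
\[
U(\epsilon)\eqdef
\begin{cases}
\displaystyle\max_{1\leq n\leq\kappa^{-2}}\bigl\{\Pr(\Gamma_n\geq n+\sqrt n)-\kappa\sqrt n\,\pi_n(n+\sqrt n)\bigr\}&(\epsilon>1),\\[3mm]
\displaystyle\max_{1\leq n\leq\kappa^{-2}}\bigl\{\Pr(\Gamma_n\leq n-\sqrt n)-\kappa\sqrt n\,\pi_n(n-\sqrt n)\bigr\}&(0<\epsilon<1).
\end{cases}
\]

\begin{theorem}(one-sided inequality for bell-shaped distributions)\label{thm:bell}\\
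Let $X$ be bell-shaped with mean $\mu$ and variance $0<\sigma^2<\infty$. For every $\epsilon>0$,
\begin{equation}
\Pr(X-\mu\geq\epsilon\sigma)\leq U(\epsilon)=\lim_{k\to\infty}U_k(\epsilon).
\end{equation}
For $\epsilon=1$ the normal distribution gives equality. For $\epsilon\neq1$, equality holds for $X=\sgn(\kappa)\,\Gamma_{n,q}$, where $n$ is a maximizing index and $q=|\kappa|\sqrt n$.
\end{theorem}
\pf
For $q=|\kappa|\sqrt n\leq1$, the standard deviation of $\Gamma_{n,q}$ is $s=2\epsilon\sqrt n/(1+\epsilon^2)$. If $\epsilon>1$, then $n-q+\epsilon s=n+\sqrt n$. If $\epsilon<1$, then $n-q-\epsilon s=n-\sqrt n$. By (\ref{eq:erlang}), the stated laws give the value $U(\epsilon)$. Thus $U\leq U_k$ for all $k$. By Theorem \ref{thm:order}, it remains to prove $\limsup_kU_k\leq U$.

Let $\epsilon>1$. The condition $q_n\leq1$ means $\kappa^2(k+1)n\leq k+2-n$, so it implies $n\leq\kappa^{-2}$. For fixed $n$ we have $kx_n\to n+\sqrt n$ and $q_n\to\kappa\sqrt n$. By the Poisson limit theorem, the $n$-th expression in (\ref{eq:Uk}) tends to the $n$-th expression in the definition of $U$.

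Let $\epsilon<1$, and put $n'=k+2-n$. In the same way, $q_n\geq0$ implies $n'\leq\kappa^{-2}$. The $n$-th expression in (\ref{eq:Uk}) equals
\[
\Pr\bigl(\Bin(k,1-x_n)\geq n'\bigr)+(1-q_n)\Pr\bigl(\Bin(k,1-x_n)=n'-1\bigr).
\]
For fixed $n'$ we have $k(1-x_n)\to n'-\sqrt{n'}$ and $1-q_n\to-\kappa\sqrt{n'}$. The Poisson limit theorem again gives the claim.

Finally, $C\eqdef\sup_n\sqrt n\,\|\pi_n\|_\infty$ is finite by Stirling's formula. For every $\epsilon<1$, Lemma \ref{lem:gamma} gives
\[
\limsup_kU_k(1)\leq\limsup_kU_k(\epsilon)\leq U(\epsilon)\leq\Phi(-1)+C|\kappa| .
\]
Letting $\epsilon\uparrow1$ proves the case $\epsilon=1$.
\fin

\begin{corollary}(the 68\% rule)\label{cor:68}\\
Every bell-shaped $X$ with mean $\mu$ and variance $0<\sigma^2<\infty$ satisfies
\begin{equation}
\Pr(|X-\mu|<\sigma)\geq1-2\Phi(-1)=0.6826\ldots
\end{equation}
The normal distribution gives equality.
\end{corollary}
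\pf
Apply Theorem \ref{thm:bell} with $\epsilon=1$ to $X$ and to $-X$.
\fin

\begin{corollary}\label{cor:closed}
We have
\[
U(\epsilon)=\frac{1-\epsilon^2}{1+\epsilon^2}\quad\Bigl(0<\epsilon\leq\frac1{\sqrt3}\Bigr),\qquad
U(\epsilon)=\frac{2e^{-2}}{1+\epsilon^2}\quad(\epsilon\geq\sqrt3).
\]
As $\epsilon\to\infty$, the supremum of $\Pr(|X-\mu|\geq\epsilon\sigma)$ over bell-shaped $X$ with $0<\sigma^2<\infty$ is $(2e^{-2}+o(1))/\epsilon^2$.
\end{corollary}
\pf
In both ranges $|\kappa|\geq1/2$, so only $n\leq4$ occurs. The stated values are the terms with $n=1$. For $\epsilon\geq\sqrt3$ the four terms are, with coefficients rounded to four decimals,
\[
0.1353-0.1353\kappa,\quad0.1452-0.1589\kappa,\quad0.1491-0.1708\kappa,\quad0.1512-0.1785\kappa .
\]
For $\kappa\geq1/2$ the first exceeds the others by more than $0.001$. For $\epsilon\leq1/\sqrt3$ and $n=2,3,4$, we have $\sqrt n\,\pi_n(n-\sqrt n)<1/2$. By Lemma \ref{lem:gamma}, these terms are less than $0.16+|\kappa|/2<|\kappa|$.

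For the last assertion, let $\mu=0$ and $\sigma=1$. Fix $k\geq1$ and write $X=S(\beta,T)$. Since $E[T]+\sum\beta_i=0$, equation (\ref{eq:second}) becomes
\[
(k+1)(k+2)=\sum_i\beta_i^2+E[T]^2+2\Var T .
\]
Hence $|X|\leq|T-E[T]|W_0+k+2$. For $y>0$ we have $y^2\Pr(W_0\geq y)=y^2(1-y)_+^k\leq4k^k/(k+2)^{k+2}$. It follows that
\[
\Pr(|X|\geq\epsilon)\leq\frac{2(k+1)k^k}{(k+2)^{k+1}}\cdot\frac1{(\epsilon-k-2)^2}\qquad(\epsilon>k+2).
\]
The first factor tends to $2e^{-2}$ as $k\to\infty$. The matching lower bound is $U(\epsilon)$.
\fin

Table \ref{tab} shows the gain from each shape assumption.

\begin{table}[ht]
\begin{tabular}{l|ccc}
 & $\epsilon=1$ & $\epsilon=2$ & $\epsilon=3$\\\hline
all distributions ($k=0$) & 0.5000 & 0.2000 & 0.1000\\
unimodal ($k=1$) & 0.3333 & 0.0889 & 0.0444\\
convex--concave--convex ($k=2$) & 0.2500 & 0.0750 & 0.0375\\
bell-shaped & 0.1587 & 0.0541 & 0.0271\\\hline
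normal (actual probability) & 0.1587 & 0.0228 & 0.0013
\end{tabular}
\medskip
\caption{Optimal bounds for $\Pr(X-\mu\geq\epsilon\sigma)$.}\label{tab}
\end{table}

The normal distribution is also extremal for the supremum of the PDF.

\begin{theorem}(supremum of a bell-shaped PDF)\label{thm:sup}\\
If a bell-shaped distribution has PDF $f$ and finite variance $\sigma^2$, then
\begin{equation}
\sigma\|f\|_\infty\geq\frac1{\sqrt{2\pi}} .
\end{equation}
The normal distribution gives equality.
\end{theorem}
\pf
We may assume that $f$ is bounded. For each $k\geq1$, Theorem \ref{thm:canonical}(c) with $m=1$ and $\lambda=\infty$ gives a variable $Y_{n,q}$ whose standardized PDF is at most $\sigma\|f\|_\infty$. Here $n$ and $q$ depend on $k$. Since $1-Y_{n,q}$ has the law of $Y_{k+2-n,1-q}$, we may assume that $n\leq(k+2)/2$. An upper bound on the PDF passes to weak limits.

If $n\to\infty$ along a subsequence, the standardized laws tend to the normal law. This follows from the central limit theorem for order statistics, since the means of the two components differ by $1/(k+1)$, which is negligible compared with their standard deviations. The result follows in this case.

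Otherwise we may assume that $n$ is constant and that $q$ converges. If $n=1$, then $q=0$ because there is no atom, and $\Gamma_{1,0}$ has the law of $\Gamma_{2,1}$. So the limit is a standardized $\Gamma_{j+1,q}$ with $j\geq1$. The PDF of $\Gamma_{j+1,q}$ at $j-q$, multiplied by the standard deviation, is
\[
\Theta_j(q)\eqdef\frac{(j-q)^{j-1}e^{q-j}(j-q+q^2)\sqrt{j+1-q^2}}{j!}.
\]
For $0<q<1$ we have $j-q\leq j-q+q^2\leq j+1-q^2$, and therefore
\[
\frac{\Theta_j'(q)}{\Theta_j(q)}=\frac{1-q}{j-q}+\frac{2q-1}{j-q+q^2}-\frac q{j+1-q^2}\geq\frac{(1-q)+(2q-1)-q}{j-q+q^2}=0 .
\]
Thus $\Theta_j(q)\geq\Theta_j(0)=\Theta_{j+1}(1)\geq\Theta_{j+1}(0)\geq\cdots$. By Stirling's formula, this sequence tends to $1/\sqrt{2\pi}$.
\fin

\subsection{Application to specific continuous and discrete distributions}
An \emph{extended generalized gamma convolution} is a weak limit of laws of $a_0+a_1G_1+\dots+a_dG_d$, where the $a_i$ are real and the $G_i$ are independent gamma variables of arbitrary shapes. Kwa\'snicki \cite{Kwasnicki} proved that if $\nu$ is such a law, then $\nu*\varphi_\eta$ is a bell-shaped PDF for every $\eta>0$. Hence $\nu\in\B_\infty$, and we obtain the following result.

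\begin{corollary}\label{cor:ggc}
The inequalities of Theorem \ref{thm:bell} and Corollary \ref{cor:68} hold for every extended generalized gamma convolution with finite nonzero variance.
\end{corollary}
This class contains the gamma, log-normal, inverse Gaussian, Pareto, Laplace, logistic, Gumbel, Student and $F$-distributions \cite{Bondesson}. In particular, the $68\%$ bound studied in \cite{SHS3} holds for every $F$-distribution with finite variance.

For integer-valued variables we use the idea of \cite{Nishiyama} of adding a uniform variable, and we repeat it $k$ times. We write $\Delta p(j)\eqdef p(j+1)-p(j)$.

\begin{theorem}\label{thm:discrete}
Let $Y\in\mathbb Z$ have mean $\mu$, finite variance $\sigma^2$ and probability mass function $p$. Let $k\geq1$, and suppose that $\Delta^kp$ changes sign at most $k$ times on $\mathbb Z$. Then, for every $\epsilon>0$,
\begin{equation}
\Pr\Bigl(Y-\mu\geq\epsilon\sqrt{\sigma^2+\tfrac k{12}}+\tfrac k2\Bigr)\leq U_k(\epsilon).
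\end{equation}
\end{theorem}
\pf
Add to $Y$ the sum of $k$ independent uniform variables on $[-\frac12,\frac12]$, and call the result $X$. The $k$-th derivative of the law of $X$ is $\sum_j\Delta^kp(j)\,\delta_{j+k/2}$, so this law belongs to $\B_k$. Its mean is $\mu$ and its variance is $\sigma^2+k/12$. Since $X\geq Y-k/2$, Theorem \ref{thm:order} gives the result.
\fin

The Poisson distribution satisfies the assumption for every $k$. Indeed, $\Delta^kp(j-k)$ is then $p(j)$ times a polynomial of degree $k$ in $j$.

\section{Conclusion}
We have reduced the one-sided Chebyshev problem in Mallows' classes to finite-dimensional families, for every order and every even number of moments. With two moments and no bound on the PDF or its derivatives, we have solved it explicitly. For bell-shaped distributions with finite variance, this shows that the $68\%$ of the empirical rule is an exact lower bound.

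We have determined the optimal two-sided bound for bell-shaped distributions only at $\epsilon=1$ and asymptotically as $\epsilon\to\infty$. The normal law, and mixtures of a Laplace law with an atom at its center, suggest the value $\max\{2\Phi(-\epsilon),\,2e^{-2}/\epsilon^2\}$ for all $\epsilon\geq1$. We leave this as a conjecture. We also do not claim that Theorem \ref{thm:discrete} is optimal.

\end{document}
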